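# The Limits of Social Learning in Multi Agent Multi Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents who play the same $K$-armed bandit for $T$ steps and cooperate by word of mouth. In each of $B$ rounds, an agent may recommend one arm to a uniformly random agent. Recommendations are anonymous, and the arms have no agreed numbering. If the agents pooled their data, each would have regret about $\sqrt{KT/n}$. We ask how much of this gain recommendations can deliver.

We show that the gain stops growing over a polynomial range of population sizes. For $K^{1+\eta}\le n\le K^{2-\eta}$, polynomial horizons, and any $B$ between $\log^3K$ and a small power of $K$, the minimax per-agent regret is
$$\Theta\big(\log K\,\sqrt{T/B}\big),$$
which does not depend on $n$. Matching pooled data therefore takes polynomially many rounds. The lower bound holds even if a coordinator sees every reward and controls every agent, and a simple imitation rule attains it.

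The exponent $2$ is sharp. When $n\ge K^{2+\eta}$, a protocol that favours repeated recommendations beats this rate by a polynomial factor.

## 1 Introduction

Sankararaman, Ganesh and Shakkottai [16] showed that agents facing a common Multi Armed Bandit (MAB) can help each other without exchanging samples. It is enough that each agent occasionally tells a random peer which arm it likes. Later work sharpened this result [8], until recommendations matched the optimal asymptotic regret of unrestricted communication [15].

The asymptotic guarantee fixes the instance and lets the horizon grow, so that a single agent can eventually tell any two arms apart. A large population should be able to do more. With $n\gg K$ agents, the pooled data resolve gaps that no individual can detect. The known worst-case bounds for arm-id messages do not capture this gain, since they remain at least $\sqrt T$ however large $n$ is [1]. In this paper we determine what recommendations can achieve in this regime.

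### 1.1 Model Overview

Each of $n$ agents plays one of $K$ Bernoulli arms at each of $T$ steps. There are at most $B$ gossip rounds. In a round, each agent may recommend one arm to a uniformly random agent. The recipient learns which arm was recommended, but not who sent it. Each agent has its own private names for the arms, so a recommendation points to an arm and carries no further meaning. Memory and computation are unlimited.

### 1.2 Model Motivations

The model is a synchronous form of the anonymous gossip used in [16]. Their motivating example is a population of diners who pass on restaurant suggestions. A diner can try a suggested restaurant, compare it with others, and notice when it is suggested again. The diners have no common list that assigns restaurants to investigators. We want to know whether such a population becomes more discerning as it grows.

### 1.3 Main Result

Our main theorem is a lower bound. If $n\le K^{2-\eta}$ and $B$ lies between $\log^3K$ and a small power of $K$, every protocol has worst-case per-agent regret $\Omega(\log K\sqrt{T/B})$. We give a matching algorithm once $n$ is somewhat larger than $KB$. We also show that the lower bound fails for $n\ge K^{2+\eta}$.

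The threshold comes from the birthday paradox. A slightly better arm is recommended slightly more often. Amplifying that advantage quickly requires some agent to hear the same recommendation twice. When $n\ll K^2$, this never happens for most arms. The work lies in proving that no other use of the data can substitute for such coincidences.

### 1.4 Comparison with Benchmark Systems

**1. No Communication** - An isolated agent has minimax regret $\Theta(\sqrt{KT})$ for $T\ge K$ [2, 3].

**2. Full Interaction** - For long horizons, agents who pool their data arm by arm have per-agent minimax regret $\tilde\Theta(\sqrt{KT/n})$ [3, 5]. The tilde hides logarithmic factors.

With polylogarithmically many rounds of recommendations, $K^{1.99}$ agents therefore do no better, up to logarithms, than $K$ agents under full interaction.

**Organization of the Paper** - Section 2 defines the model and Section 3 gives the algorithm. Section 4 states the results and Section 5 sketches the lower bound. Sections 6 and 7 discuss related work and open problems. Complete proofs are in Appendices A, B and C.

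## 2 Problem Setting

### 2.1 System Model

**Arms** - Arm $k\in[K]$ has unknown mean $\mu_k\in[0,1]$ and gap $\Delta_k=\max_j\mu_j-\mu_k$. Every play yields an independent Bernoulli reward. We assume $K,T\ge2$.

**Names** - Agent $i$ refers to arm $\sigma_i(a)$ by the name $a\in[K]$. The bijections $\sigma_1,\dots,\sigma_n$ are independent, uniformly random and unobserved. An agent may play any name at any step.

**Gossip** - Rounds take place between steps, and several may occur in succession. In a round, each agent $i$ either stays silent or sends one name $a$. The message goes to an independent uniform agent $j\in[n]$, who observes $\sigma_j^{-1}(\sigma_i(a))$.

### 2.2 Performance Metric

If agent $i$ plays arm $I_i(t)$ at step $t$, the per-agent regret is
$$R=\frac1n\sum_{i=1}^n\sum_{t=1}^T\mathbb E\,\Delta_{I_i(t)}.$$
We write $R^*(n,K,T,B)$ for the infimum of $\sup_\mu R$ over protocols with at most $B$ rounds. Our algorithms treat agents symmetrically, so their guarantees hold for every agent.

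### 2.3 Model Assumptions

Agents know $n,K,T,B$, and may have identities and shared randomness. Any algorithm whose local rules treat the arms symmetrically runs unchanged under private names. Examples include rules based on UCB or on empirical means, with random initial arms and random tie-breaking.

The model does exclude choosing the recipient of a message, and using a common numbering of the arms as a code. Our lower bound makes no claim about protocols with those abilities.

## 3 Algorithm

### 3.1 Notation

Let $\psi(x)=1/(1+e^{-x})$ and $L=\lceil C_0\log K\rceil$, where $C_0$ is a large absolute constant. Let $H\ge1$ be the least power of two with $H^2\ge T/B$. Time is divided into blocks. Block $r$ lasts $2h_r^2$ steps, where
$$h_r=\min\{2^{\lfloor (r-1)/L\rfloor},H\}.$$

### 3.2 Algorithm Description

**Initialization** - Each agent chooses a uniformly random arm as its *favourite*.

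**Block $r$** - Until the horizon ends, each agent does the following.

1. It recommends its favourite.
2. If it receives nothing, it plays its favourite throughout the block.
3. Otherwise it picks one received recommendation uniformly at random as a *challenger*. It plays the challenger and the favourite $h_r^2$ times each.
4. It adopts the challenger as its favourite with probability $\psi(S/h_r)$, where $S$ is the challenger's total reward minus the favourite's.

### 3.3 Remarks on the Algorithm

No gap needs to be known, and only the favourite is remembered between blocks. When two means differ by $\delta\ll1/h_r$, a comparison is barely better than a coin toss. It still gives the better arm a growth advantage of order $h_r\delta$, which accumulates across the population.

## 4 Main Result

For the lower bound we give the agents a *coordinator*. It sees every name played, every reward, and every name sent or received. It chooses all plays, all messages and the times of the rounds. It does not see the $\sigma_i$, or which sender each delivered message came from.

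**Theorem 1.** For every $\eta\in(0,1)$ there are $c>0$ and $K_0$ with the following property. If $K\ge K_0$, $n\le K^{2-\eta}$ and $\log^3K\le B\le\min\{T,K^c\}$, then
$$R^*(n,K,T,B)\ge c\log K\,\sqrt{T/B}.$$
The bound remains true with a coordinator.

**Theorem 2.** There is an absolute constant $C$ such that, if
$$C\log K\log T\le B\le\min\Big\{T,\frac{n}{CK\log T}\Big\},$$
then the algorithm of Section 3 uses at most $B$ rounds and has $R\le C\log K\sqrt{T/B}$ on every instance.

**Theorem 3.** There is an absolute constant $C$ such that, if $n\ge CK^2\log^3(nT)$ and $B\ge C\log^3(nT)$, then
$$R^*(n,K,T,B)\le C\log^2(nT)\Big(1+(K^2/n)^{1/4}\sqrt T\Big).$$

Since $R^*$ is nonincreasing in $B$, the first two theorems give the following.

**Corollary 4.** Fix $\eta\in(0,1/2)$ and let $K\to\infty$ with $K^2\le T\le K^{O(1)}$. There is $c=c(\eta)>0$ such that:

1. If $K^{1+\eta}\le n\le K^{2-\eta}$ and $\log^3K\le B\le K^c$, then $R^*=\Theta(\log K\sqrt{T/B})$.
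2. For these $n$, regret $\tilde O(\sqrt{KT/n})$ requires more than $K^c$ rounds.
3. If $K\log^4K\le n\le K^{1+c}$, then $\tilde\Theta(n/K)$ rounds are necessary and sufficient for regret $\tilde O(\sqrt{KT/n})$.

### 4.1 Discussion

**The cost of collaboration** - The hard instances have one arm that is better by $\Delta\asymp\log K/\sqrt{BT}$. On them, the lower bound is of order $\log^2K/(B\Delta)$. This can exceed the full-interaction term $K\log T/(n\Delta)$ by a polynomial factor. There is no conflict with [15], which takes $T\to\infty$ on a fixed instance.

**Repeated recommendations** - The authors of [16] asked about protocols that prefer arms recommended more often. In the range of Corollary 4(1), such protocols improve on imitation by at most a constant factor. For $n\ge K^{2+\eta}$, Theorem 3 uses repetitions to gain a polynomial factor. In particular, the exponent $2$ in Theorem 1 cannot be increased.

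**Ratings** - Suppose each recommendation carries one of $A$ possible ratings. One such round can be simulated by $A$ ordinary rounds, so Theorem 1 applies with $AB$ in place of $B$.

## 5 Proof Sketch

Start with identical arms and raise the mean of a random arm $J$ by $\Delta$. The population may play $J$ about $nT/K$ times. The divergence between the two experiments is then large, and the usual change-of-measure bound says nothing. We instead show directly that executions in which $J$ stays unpopular carry almost all the probability of the second experiment.

**Exposing a few arms** - Run the protocol on identical arms. Reveal every arm that is delivered to an agent already holding it, together with a few more. Given this information, the remaining messages are uniformly shuffled, subject only to the absence of such coincidences.

**Inserting the better arm** - Keep everything the coordinator saw fixed, and reroute the hidden messages so that $J$ tends to land where the rewards were good. The copies of $J$ form a branching process. Since $n\ll K^2$, rerouting rarely creates a coincidence.

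**Removing selection bias** - The hidden arms were selected by a procedure that depends on the rewards. We need their total reward bias to be very small, and a union bound is too weak for this. We compare two opposite perturbations of the reward law. Each has total mass one, and convexity then forces the bias to be small.

**Bounding growth** - Each line of descent in the branching process has $T$ steps of data and at most $B$ chances to reproduce. This limits the growth of $J$ to a factor $\exp(O(\Delta\sqrt{BT}))$. When $\Delta$ is a small multiple of $\log K/\sqrt{BT}$, the arm stays unpopular.

## 6 Related Work

The recommendation model originates in [16]. Chawla et al. [8] removed the need to know the gap and allowed general networks. Newton, Ganesh and Reeve [15] attained the optimal asymptotic constant. The lower bounds in these papers are those for unrestricted communication. The closest worst-case result is due to Agarwal, Aggarwal and Azizzadenesheli [1], who obtain $\tilde O(\sqrt{(K/n+d)D^3T})$ on graphs of maximum degree $d$ and diameter $D$. To our knowledge, Theorem 1 is the first polynomial separation between full interaction and polylogarithmically many rounds of recommendations.

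When agents can exchange statistics indexed by arm, little communication suffices for nearly centralized regret [5, 19]. Round lower bounds are known for collaborative best-arm identification [11, 12, 17]. They measure the cost of limited adaptivity, which is absent here because the coordinator adapts at every step.

Our algorithm is a pairwise imitation rule with the logistic adoption probability used in evolutionary game theory [18]. The connection between imitation and multiplicative weights, which underlies Appendix B, appears in [7, 13]. Those protocols communicate at every step. Appendix C adapts the plurality consensus method of Ghaffari and Parter [10] and Berenbrink et al. [6]; see also [4].

The lower bound borrows three general ideas: revealing random coordinates to simplify a posterior [14], switching arguments [20], and hiding a message in an anonymous shuffle [9].

## 7 Conclusion and Open Problems

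We have determined the minimax regret of anonymous recommendations, up to a constant factor, over a polynomial range of population sizes and communication budgets. In that range, more rounds help and more agents do not.

Several questions remain. The exponent $c$ in our proof is small, and we do not know the optimal regret for larger $B$ or for $n\ge K^2$. It is also open whether the lower bound survives when agents share a numbering of the arms and send arbitrary short messages to random recipients. Finally, we count common rounds, and an asynchronous message budget may lead to a different rate.

## References

[1] M. Agarwal, V. Aggarwal, K. Azizzadenesheli. Multi-agent multi-armed bandits with limited communication. *JMLR*, 2022.

[2] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

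[4] G. Bankhamer et al. Fast consensus via the unconstrained undecided state dynamics. arXiv:2103.10366.

[5] I. Barnea, T. Lancewicki, Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. *NeurIPS*, 2025.

[6] P. Berenbrink, T. Friedetzky, G. Giakkoupis, P. Kling. Efficient plurality consensus, or: the benefits of cleaning up from time to time. *ICALP*, 2016.

[7] L. E. Celis, P. Krafft, N. Vishnoi. A distributed learning dynamics in social groups. *PODC*, 2017.

[8] R. Chawla, A. Sankararaman, A. Ganesh, S. Shakkottai. The gossiping insert-eliminate algorithm for multi-agent bandits. *AISTATS*, 2020.

[9] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. *FOCS*, 2021.

[10] M. Ghaffari, M. Parter. A polylogarithmic gossip algorithm for plurality consensus. *PODC*, 2016.

[11] E. Hillel, Z. Karnin, T. Koren, R. Lempel, O. Somekh. Distributed exploration in multi-armed bandits. *NeurIPS*, 2013.

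[12] N. Karpov, Q. Zhang. Parallel best arm identification in heterogeneous environments. arXiv:2207.08015.

[13] J. Lazarsfeld, D. Alistarh. Simple opinion dynamics for no-regret learning. arXiv:2306.08670.

[14] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[15] C. Newton, A. Ganesh, H. Reeve. Asymptotic optimality for decentralised bandits. arXiv:2109.09427.

[16] A. Sankararaman, A. Ganesh, S. Shakkottai. Social learning in multi agent multi armed bandits. *Proc. ACM Meas. Anal. Comput. Syst.*, 2019.

[17] C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction. *FOCS*, 2019.

[18] A. Traulsen, M. Nowak, J. Pacheco. Stochastic dynamics of invasion and fixation. *Phys. Rev. E*, 2006.

[19] Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: near-optimal regret with efficient communication. *ICLR*, 2020.

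[20] N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.

## Appendix A. The Lower Bound - Proof of Theorem 1

### A.1 Setup

Set
$$\kappa=\frac{\eta}{2000},\qquad \omega=K^{10\kappa},\qquad D=\omega^{11},\qquad \Delta=\frac{\kappa\log K}{\sqrt{BT}},\qquad p=\frac{B}{\kappa\log K}.$$
We prove the theorem with $c=\kappa/4$. The hypotheses give
$$n\le K^2\omega^{-200},\qquad B\le\omega^{1/10},\qquad T\Delta^2\le\kappa^2/\log K,\qquad p\ge1.$$
Throughout, $K$ is large, and $o(1)$ terms are uniform in the protocol and in $n,B,T$. Under $\mathbb P_0$, all means are $1/2$. Under $\mathbb P_J$, arm $J$ has mean $1/2+\Delta$ instead.

**The view** - Generate a round with $m$ messages by drawing a list of $m$ independent uniform recipients, and matching the messages to its positions by a uniform bijection. The *view* consists of these lists, the coordinator's random bits, and all rewards and names played, sent or received. It contains neither the matchings nor the $\sigma_i$. Let $t_r$ be the number of steps before round $r$, with $t_0=0$. Unused rounds are empty and occur at time $T$.

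We cancel any round in which some agent would receive more than $B$ messages. On every instance, this alters the execution with probability at most $nB/B!=o(1)$.

**Entries** - A pair $(i,a)$ becomes an *entry* when agent $i$ first sends name $a$, first receives it, or is about to exceed $T\omega^{-10}$ plays of it. Its *label* is the arm $\sigma_i(a)$. Names that are not yet entries are *free*. Each agent has at most $B+B^2+\omega^{10}\le D$ entries.

An entry created by a delivery in round $r$ has *class* $r$, and its *parent* is the entry that sent the message. All other entries are *roots* and have class $0$. A delivery to an existing entry is a *repeat*. The view determines entries, classes and repeats, but not labels or parents.

We process rewards, creations of roots and deliveries one at a time. Let $\mathcal F$ be the resulting filtration, containing the view, the matchings, and the labels of existing entries. Under $\mathbb P_0$, given $\mathcal F$, each $\sigma_i$ is a uniform bijection from the free names to the remaining arms.

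**Likelihood ratios** - Let $\Lambda_{i,a}(t)$ be the product, over agent $i$'s plays of name $a$ up to step $t$, of $1+2\Delta$ for a success and $1-2\Delta$ for a failure. Then
$$\frac{d\mathbb P_J}{d\mathbb P_0}=\prod_i\Lambda_{i,\sigma_i^{-1}(J)}(T).\tag{1}$$
Let $\ell_{i,a}(t)$ be $\Lambda_{i,a}(t)-1$, with all of agent $i$'s processes stopped when one of the following first occurs:

- $|\Lambda_{i,a}-1|>1/4$ for some name $a$;
- $|\Lambda_{i,a}-1|>\omega^{-4}$ for some free name $a$;
- $|\sum_a(\Lambda_{i,a}-1)|>1$.

Under $\mathbb P_0$, the $\ell_{i,a}$ and $\sum_a\ell_{i,a}$ are martingales with increments at most $3\Delta$. A free name has had at most $T\omega^{-10}$ increments. By Azuma's maximal inequality and a union bound, no agent is stopped with probability at least $1-1/K$.

Let $\bar\ell_i(t)$ be the average of $\ell_{i,a}(t)$ over free names. At all times $|\ell_{i,a}|\le1/3$ and $|\sum_a\ell_{i,a}|\le2$, so
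$$|\bar\ell_i|\le D/K.\tag{2}$$
When the time argument is omitted below, we mean the final value.

### A.2 Exposing Arms

After the execution, we *expose* certain arms. Exposing an arm reveals which entries carry it and where each message carrying it was delivered. The other arms, their entries and their messages are *hidden*.

First expose every arm involved in a repeat. Then perform a fixed number of *sweeps*. A sweep chooses a uniform hidden entry from each class that has one, and exposes the labels of the chosen entries. Let $\mathcal V$ consist of the view and everything revealed.

Write $K'$ for the number of hidden arms, $\mathcal H_q$ for the hidden entries of class $q$, and $m_q=|\mathcal H_q|$. Let $\pi_q$ be the empirical distribution of labels in $\mathcal H_q$, with $\pi_q=0$ if $m_q=0$. Round $r\ge1$ has exactly $m_r$ hidden messages, because none of them is a repeat.

Call $\mathcal V$ *Good* if no agent is stopped, $K-K'\le K\omega^{-9}$, and
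$$\mathbb E_0\Big[\sum_q\|\pi_q\|_2^2\,\Big|\,\mathcal V\Big]\le\omega^{21}/K.\tag{3}$$

**Lemma 5.** The number of sweeps can be chosen so that $\mathbb P_0(\mathcal V\text{ is Good})\ge1-2\omega^{-10}$.

*Proof.* At most $D\sqrt n$ arms ever have more than $\sqrt n$ entries. Deliver the messages in order of their senders, which does not change the set of arms involved in repeats. A message whose arm currently has at most $\sqrt n$ entries is a repeat with probability at most $n^{-1/2}$. The expected number of arms involved in repeats is thus at most $(D+B)\sqrt n\le2K\omega^{-89}$. This number exceeds $K\omega^{-10}$ with probability at most $2\omega^{-79}$.

Given the current labels, a sweep decreases $\log(1+m_q)$ in expectation by at least
$$\frac{m_q}{1+m_q}\|\pi_q\|_2^2\ge\tfrac12\|\pi_q\|_2^2.$$
The total decrease is at most $\log(1+nD)$ for each class. Hence, after some deterministic number of sweeps not exceeding $K\omega^{-10}$, we have $\mathbb E_0\sum_q\|\pi_q\|_2^2\le\omega^{11}/K$. These sweeps expose at most $(B+1)K\omega^{-10}$ arms. Markov's inequality gives (3) except with probability $\omega^{-10}$. ∎

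Fix $\mathcal V$. A *configuration* assigns a hidden arm to each hidden root, and matches the hidden messages of each round $r$ bijectively to $\mathcal H_r$. Entries inherit labels from their parents. Let $\nu$ be the uniform law on configurations. Let $\mathcal D$ be the set of configurations in which no agent has two entries with the same label.

**Lemma 6.** Under $\mathbb P_0$, given $\mathcal V$, the configuration has law $\nu(\cdot\mid\mathcal D)$. Given the configuration as well, the free names are matched uniformly and independently to the remaining arms.

*Proof.* Under $\mathbb P_0$, rewards do not depend on labels, and the coordinator's decisions depend only on the view. All choices of matchings and bijections $\sigma_i$ consistent with $\mathcal V$ therefore have equal probability. The probabilities of the choices made in the sweeps are also determined by $\mathcal V$.

A configuration extends to a consistent choice exactly when it lies in $\mathcal D$. It then has $\prod_i(K-k_i)!$ extensions, where $k_i$ is the number of entries of agent $i$. This number does not depend on the configuration. ∎

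### A.3 Inserting an Arm

Fix a Good $\mathcal V$. Write $\mathbb E^{\mathcal V}$ for expectation over a configuration drawn from $\nu(\cdot\mid\mathcal D)$ and an independent uniform hidden arm $J$. Let $F$ be the set of entries labelled $J$.

Give each hidden entry $s$ a weight $w_s\in[1/2,3/2]$. Let $\bar w_r$ be the average weight in $\mathcal H_r$, or $1$ if that set is empty. Define a particle process with law $\mathbb Q_w$ as follows.

- Each hidden root $s$ independently receives a particle with probability $w_s/(K'-1+w_s)$.
- For $r=1,\dots,B$, each particle on an entry that sends in round $r$ has one child. Each child is placed independently, landing on $s\in\mathcal H_r$ with probability $w_s/(m_r\bar w_r)$.

We also write $\mathbb Q_w[\cdot]$ for expectation. Let $N_q$ count the particles in class $q$, and let $\Phi$ be the set of occupied entries. Put
$$\mathcal C=\{N_q\le m_q\omega^{30}/K\text{ for all }q\ge0\},\qquad Y(w)=\prod_{s\in\mathcal H_0}\Big(1+\frac{w_s-1}{K'}\Big).$$

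**Lemma 7.** After adding auxiliary randomness, there is an event $\mathcal O\subseteq\mathcal C$ on which the particles occupy distinct entries, such that $\mathbb Q_w(\mathcal C\setminus\mathcal O)\le\omega^{-100}$ and, for every $f\ge0$,
$$\mathbb E^{\mathcal V}\Big[f(F)\prod_{s\in F}w_s\Big]\ge Y(w)\,\mathbb Q_w\Big[\mathbf 1_{\mathcal O}\,f(\Phi)\prod_{r=1}^B\bar w_r^{N_r}\Big].\tag{4}$$

*Proof.* **Step 1** - The *family* of $J$ consists of its roots and the destinations of all messages carrying it. Possible families $\phi$ correspond to outcomes of the particle process in which no entry is occupied twice. We have
$$\nu(\phi)=\frac{(K'-1)^{m_0-N_0}}{(K')^{m_0}}\prod_{r\ge1}\frac1{m_r(m_r-1)\cdots(m_r-N_r+1)}.$$
Comparing this with the definition of $\mathbb Q_w$ gives
$$\nu(\phi)\prod_{s\in\Phi}w_s\ge\mathbb Q_w(\phi)\,Y(w)\prod_{r\ge1}\bar w_r^{N_r}.\tag{5}$$

**Step 2** - Given $J$, $\phi$ and a configuration $z$, construct $z'$ as follows. Give the roots of $\phi$ label $J$. Give every other root labelled $J$ an independent uniform hidden label different from $J$. Then take the messages of $\phi$ one at a time. Send each to its prescribed destination by exchanging destinations with the message currently going there.

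If $z\sim\nu$, each exchange leaves the matching uniform subject to the prescriptions made so far. Hence $z'\sim\nu(\cdot\mid\phi)$, and
$$\nu(\phi\mid\mathcal D)=\nu(\phi)\frac{\Pr(z'\in\mathcal D)}{\Pr(z\in\mathcal D)}\ge\nu(\phi)\Pr(z'\in\mathcal D\mid z\in\mathcal D).\tag{6}$$
Now draw $z\sim\nu(\cdot\mid\mathcal D)$, the arm $J$ and the particle process independently. Let $\mathcal O$ be the event that $\mathcal C$ holds, the particles occupy distinct entries, and $z'\in\mathcal D$. Combining (5) and (6) and summing over $\phi$ proves (4).

**Step 3** - It remains to bound $\mathbb Q_w(\mathcal C\setminus\mathcal O)$. Fix $z\in\mathcal D$. Stop the particle process before any round whose number of children would violate $\mathcal C$. Put $\rho=3\omega^{30}/K$. Conditioning on earlier rounds shows that any given entry is occupied with probability at most $\rho$. Similarly, two given entries are both occupied, or one given entry is occupied twice, with probability at most $\rho^2$.

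Call an entry *marked* if it is occupied, or if it is a root labelled $J$ in $z$. The *line* of an entry consists of that entry and its ancestors in $z$, and has at most $B+1$ members. Consider two events:

(i) some entry is occupied twice, or some occupied entry has a marked proper ancestor;

(ii) two entries of one agent both have marked entries on their lines.

The two lines in (ii) have different labels in $z$. They are therefore disjoint, and their roots cannot both be labelled $J$. A given root is labelled $J$ with probability $1/K'\le\rho$, independently of the particles. A union bound shows that (i) or (ii) occurs with probability $O(nD^2B^2\rho^2)=O(\omega^{-117})$.

Suppose neither occurs. By (i), the exchanges in Step 2 are disjoint. An entry with an unmarked line keeps its label, and that label is not $J$. An occupied entry gets label $J$. For any other entry $s$, let $v$ be the nearest marked entry on its line. There are two cases.

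- If $v$ is unoccupied, it is a relabelled root, and $s$ inherits its new label.
- If $v$ is occupied, the line leaves $v$ through a message in some round $r$. Let $u$ be the entry on which the corresponding child lands. After the exchange, $s$ descends from the former parent of $u$. That parent has an unmarked line by (i), so $s$ receives the label that $u$ had in $z$.

Since (ii) fails, $z'\notin\mathcal D$ requires such an $s$ to receive the old label $k$ of another entry $s'$ of the same agent. For fixed $s,s'$, the two cases together have probability at most
$$\frac1{K'(K'-1)}+3\rho\sum_{r\ge1}\pi_r(k).$$
Summing over $s,s'$ gives at most
$$\frac{2nD^2}{K^2}+3\rho D\sum_{q\ge0,\,r\ge1}m_q\langle\pi_q,\pi_r\rangle\le\frac{2nD^2}{K^2}+3\rho nD^2B\sum_q\|\pi_q\|_2^2.$$
By (3), the average of this over $z$ is $O(\omega^{-126})$. ∎

We will use one consequence of $\mathcal C$ repeatedly. On this event $|\Phi|\le M:=nD\omega^{30}/K$, and
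$$(1\pm D/K)^{M}=1+O(\omega^{-148}).\tag{7}$$

### A.4 Rewards on Hidden Entries

Call a class $r\ge1$ *large* if $m_r\ge K\omega^{-2}$, and *small* otherwise. For $q<r$, let $U_{qr}$ be the entries of $\mathcal H_q$ that send in round $r$. Put $m_{qr}=|U_{qr}|$, so that $\sum_{q<r}m_{qr}=m_r$. When $m_{qr}>0$, define
$$g_{qr}=\frac1p\log\frac{e\,m_q}{m_{qr}}+5p\Delta^2(t_r-t_q).$$

**Lemma 8.** With $\mathbb P_0$-probability $1-o(1)$, every large class $r$ satisfies
$$\Big|\sum_{s\in\mathcal H_r}\ell_s\Big|\le m_r\omega^{-3},\qquad \sum_{s\in U_{qr}}\ell_s\le m_{qr}g_{qr}+m_r\omega^{-3}\quad(1\le q<r,\ m_{qr}>0).$$

*Proof.* Let $x=3K\omega^{-9}\log K$. When $\mathcal V$ is Good, the set of hidden arms belongs to a fixed collection of at most $e^{x/2}$ sets. Fix a set $S$ in this collection. Let $E_q$ be the entries of class $q$ with labels in $S$. This set is determined in $\mathcal F$ at the end of round $q$.

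For each $U\subseteq E_q$, Hoeffding's lemma shows that
$$\exp\Big(p\sum_{s\in U}(\ell_s(t)-\ell_s(t_q))-5p^2\Delta^2|U|(t-t_q)\Big),\qquad t\ge t_q,$$
is a supermartingale. Apply the maximal inequality and the bound $\binom mu\le(em/u)^u$. Except with probability $nDe^{-x}$, all nonempty $U\subseteq E_q$ and all $t\ge t_q$ satisfy
$$\sum_{s\in U}(\ell_s(t)-\ell_s(t_q))\le\frac{|U|\log(e|E_q|/|U|)+x}{p}+5p\Delta^2|U|(t-t_q).$$
Next let $U$ be either $E_r$, or the set of entries of $E_q$ that send in round $r$. Both are determined at the end of round $r$. By Azuma's inequality,
$$\Big|\sum_{s\in U}(\ell_s-\ell_s(t_r))\Big|\le\sqrt{|U|x}$$
except with probability $2e^{-x}$.

A union bound over $S,q,r$ has total probability $o(1)$, so these estimates apply to the actual hidden set. If no agent is stopped, then $|\ell_s(t_q)|\le\omega^{-4}$ for every entry of class $q\ge1$. Finally, for large $r$,
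$$m_r\omega^{-4}+x/p+\sqrt{m_rx}\le m_r\omega^{-3}.\qquad∎$$

For classes much bigger than $K$ we need a sharper estimate. We also need to control
$$y=\sum_i\bar\ell_i+\frac1{K'}\sum_{s\in\mathcal H_0}\ell_s.$$
For Good $\mathcal V$, expanding logarithms and using (2) gives
$$Y(1\pm\ell)\prod_i(1\pm\bar\ell_i)=\exp\big(\pm y+O(nD^2/K^2)\big).\tag{8}$$

**Lemma 9.** With $\mathbb P_0$-probability $1-o(1)$, we have $|y|\le1/\omega$, and
$$\Big|\sum_{s\in\mathcal H_r}\ell_s\Big|\le K\omega^{-3}\qquad\text{for every }r\ge1\text{ with }m_r\ge4K.$$

*Proof.* We apply Lemma 7 with weights that differ from $1$ in at most one class. The expected number of particles on each entry is then at most $3/K'$. Markov's inequality and Lemma 7 give
$$\mathbb Q_w(\mathcal O^c)\le\tfrac12\omega^{-29}.\tag{9}$$

**Classes $r\ge1$** - For an entry $s$ of class $r$ at agent $i$, let $\xi_s$ be $\ell_s$ minus the value of $\bar\ell_i$ just before $s$ was created. Then $|\xi_s|\le1/2$. For every fixed arm $J$ and either sign,
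$$\mathbb E_0\prod_{s\text{ of class }r\text{ labelled }J}(1\pm\xi_s)=1.\tag{10}$$
Indeed, the name of a newly delivered arm is uniform among the free names, so each new factor has conditional mean one. Each later reward changes at most one factor, by a centred amount. The running product is thus an $\mathcal F$-martingale.

Fix a Good $\mathcal V$, and let $b$ be the average of $\xi_s$ over $\mathcal H_r$, with $b=0$ if $m_r=0$. Use the weights $1\pm\xi_s$ on class $r$, and $1$ elsewhere. Couple the two particle processes so that they agree until the children of round $r$ are placed. They then have the same value $N$ of $N_r$. Let $\mathcal O_*$ be the intersection of their two events $\mathcal O$.

Average (10) over $J\in[K]$ and over the two signs. Keep only the contribution of Good $\mathcal V$ and hidden $J$, and apply (4). Since
$$\tfrac12\big((1+b)^N+(1-b)^N\big)\ge1+\tbinom N2b^2,$$
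we obtain
$$1\ge(1-\omega^{-9})\,\mathbb E_0\Big[\mathbf 1_{\rm Good}\,\mathbb Q\big[\mathbf 1_{\mathcal O_*}\big(1+\tbinom N2b^2\big)\big]\Big].$$
Lemma 5 and (9) now imply
$$\mathbb E_0\Big[\mathbf 1_{\rm Good}\,b^2\,\mathbb Q\big[\mathbf 1_{\mathcal O_*}N(N-1)\big]\Big]=O(\omega^{-9}).\tag{11}$$

Suppose $m_r\ge4K$, and put $\lambda=m_r/K'\ge4$. Under $\mathbb E^{\mathcal V}$, the count $X=|F\cap\mathcal H_r|$ has mean $\lambda$. By (3), its second moment is at most $\omega^{21}\lambda^2$. Therefore
$$\mathbb E^{\mathcal V}\min\{X,\omega^{22}\lambda\}\ge(1-1/\omega)\lambda.$$
The law of $N$ is unchanged if all weights are $1$. Applying (4) and (9) with these weights shows that the laws of $N$ and $X$ are within $\omega^{-29}$ in total variation. Hence $\mathbb Q[N\mathbf 1_{\mathcal O_*}]\ge\lambda/2$, and Jensen's inequality gives $\mathbb Q[\mathbf 1_{\mathcal O_*}N(N-1)]\ge\lambda^2/8$.

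By (11), the probability that $\mathcal V$ is Good, $m_r\ge4K$ and $m_r|b|>K\omega^{-4}$ is $O(1/\omega)$. Take a union bound over $r$. By (2), replacing $\xi_s$ with $\ell_s$ changes the class sum by at most $nD^2/K\le K\omega^{-178}$.

**Roots and free names** - Fix $J$. Define $Z_i(t)=\bar\ell_i(t)$ for as long as agent $i$ has no entry labelled $J$. If such an entry $s$ is created as a root, set $Z_i(t)=\ell_s(t)$ from then on. If it is created by a delivery, freeze $Z_i$ at its current value.

Each elementary event changes at most one $Z_i$, and the change is centred. This is clear for rewards. A new root has label $J$ with probability one over the number of free names, provided $J$ is not yet an entry of that agent. A new delivery of another arm removes a uniform free name, which preserves the expected average. Thus $\mathbb E_0\prod_i(1\pm Z_i)=1$.

As before, average over $J$ and over the signs. Apply (4) with $f=\mathbf 1\{|F|\le M\}$, with weights $1\pm\ell_s$ on the roots and $1$ elsewhere. Equations (2), (7), (8) and (9) give
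$$1\ge(1-O(\omega^{-9}))\,\mathbb E_0[\mathbf 1_{\rm Good}\cosh y].$$
Hence $\mathbb E_0[\mathbf 1_{\rm Good}\,y^2]=O(\omega^{-9})$, and Markov's inequality completes the proof. ∎

### A.5 Growth of the Better Arm

Call $\mathcal V$ *typical* if it is Good and satisfies the conclusions of Lemmas 8 and 9. This has $\mathbb P_0$-probability $1-o(1)$.

**Lemma 10.** Let $\mathcal V$ be typical and $w_s=1+\ell_s$. With $\mathbb Q_w$-probability $1-o(1)$, the event $\mathcal C$ holds and $\prod_{r\ge1}\bar w_r^{N_r}\ge1-1/\omega$.

*Proof.* Modify the process so that particles in small classes have no children. For every nonempty class $q\ge0$, put
$$\beta_q=\frac2K\exp\Big(\frac{\log(nD/m_q)+3q}{p}+5p\Delta^2t_q\Big).$$
Since $\log(nD)\le B$, our parameters give $2/K\le\beta_q\le2K^{9\kappa}/K\le\omega/K$. Each root is occupied with probability at most $\beta_0$.

We show by induction that $\mathbb Q_w[N_r]\le m_r\beta_r$ for every large $r$. An entry $s$ in an earlier large class $q$ holds at most $\beta_qw_s/\bar w_q$ particles in expectation. Lemma 8 therefore gives
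$$\frac{\mathbb Q_w[N_r]}{m_r}\le\sum_q\frac{m_{qr}}{m_r}\beta_qe^{g_{qr}}+O\Big(\frac{B}{\omega^2K}\Big).$$
Here the sum is over $q<r$ with $m_{qr}>0$ that are large or equal to $0$. By the definitions,
$$\beta_qe^{g_{qr}}=\beta_r\Big(e^{1-3(r-q)}\frac{m_r}{m_{qr}}\Big)^{1/p}.$$
Concavity of $u\mapsto u^{1/p}$ bounds the sum by
$$\beta_r\Big(\sum_{j\ge1}e^{1-3j}\Big)^{1/p}\le\beta_re^{-1/p}.$$
The slack $\beta_r(1-e^{-1/p})$ is at least $1/(pK)$, which absorbs the error term. This completes the induction.

Every entry that can have children now holds at most $2\omega/K$ particles in expectation. Hence $\mathbb Q_w[N_r]\le2/\omega$ for every small class. With probability $1-o(1)$, no small class is reached, and the modification has no effect. Markov's inequality also gives $\mathcal C$ with probability $1-o(1)$.

Lemmas 8 and 9 give $m_r|\bar w_r-1|\le4K\omega^{-3}$ for every large $r$. Thus
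$$\mathbb Q_w\Big[\sum_{r\text{ large}}N_r|\bar w_r-1|\Big]\le4B\omega^{-2}.$$
This sum is at most $1/\omega$ with probability $1-o(1)$, which bounds the product. ∎

### A.6 Completing the Proof

Use (1), and restrict to typical $\mathcal V$ and hidden $J$. By Lemma 6, an agent with no entry labelled $J$ contributes the average factor $1+\bar\ell_i$. Equations (2) and (7) therefore give
$$\frac1K\sum_J\mathbb P_J(|F|\le M)\ge(1-o(1))\,\mathbb E_0\Big[\mathbf 1_{\rm typical}\prod_i(1+\bar\ell_i)\;\mathbb E^{\mathcal V}\Big[\mathbf 1_{\{|F|\le M\}}\prod_{s\in F}(1+\ell_s)\Big]\Big].$$
By Lemmas 7 and 10, the inner expectation is at least $(1-o(1))Y(1+\ell)$. By (8) and $|y|\le1/\omega$, the right side is at least $1-o(1)$.

For some $J$, it follows that with probability $1-o(1)$ all but $M\le n/2$ agents play $J$ at most $T\omega^{-10}$ times. Undoing the cancellation of overloaded rounds changes this probability by $o(1)$. On this instance,
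$$R\ge\frac{\Delta T}{4}=\frac\kappa4\log K\sqrt{T/B}.\qquad∎$$

## Appendix B. Analysis of the Algorithm - Proof of Theorem 2

In this appendix and the next, $c_1,c_2,\dots$ are positive absolute constants.

**Lemma 11.** In a comparison with parameter $h\ge1$, an arm of mean $x$ beats an arm of mean $y\le x$ with probability at least $\frac12+c_1\min\{1,h(x-y)\}$.

*Proof.* Since $\psi(-u)=1-\psi(u)$, the winning probability does not depend on which arm is the challenger. It equals $1/2$ at $x=y$. Its derivative in $x$ is
$$h^2\,\mathbb E\big[\psi((S'+1)/h)-\psi(S'/h)\big]\ge0,$$
where $S'$ is the difference of independent $\mathrm{Bin}(h^2-1,x)$ and $\mathrm{Bin}(h^2,y)$ variables. If $|x-y|\le1/h$, Chebyshev's inequality gives $|S'|\le3h$ with probability at least $1/2$. The derivative is then at least $h\psi'(4)/2$. ∎

Let $A_r$ be the average of $\min\{1,h_r\Delta_k\}$ over the agents' favourites $k$ at the start of block $r$. For each ordered pair $(i,j)$, agent $i$ selects the message of agent $j$ with probability $\alpha/n$, where $\alpha=1-(1-1/n)^n\ge1/2$.

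**Lemma 12.** Suppose there are at most $B$ blocks and $n\ge CKB\log(2B/\delta)$, for a large absolute constant $C$. With probability at least $1-\delta$,
$$\sum_rA_r\le A^*:=(2/c_1)\log(4K).$$

*Proof.* Fix a best arm. Let $N$ and $N'$ count the agents favouring it before and after block $r$, so that $N'\le2N$. Write $N'/N=1+d_r+z_r$, where $d_r$ is predictable and $z_r$ has conditional mean zero. Lemma 11 gives $c_1A_r\le d_r\le1$.

Attach to each message its recipient, a random priority used to select challengers, and a uniform variable deciding the comparison. Changing one message's variables changes $N'$ by at most $2$.

Reveal first the $N$ messages carrying the best arm. At most $2N$ agents then hold or receive that arm. Any other message affects $N'$ only if it goes to one of these agents. The Doob martingale of $N'$ thus has increments at most $2$, and total conditional variance at most $4N+n\cdot4(2N/n)=12N$. Consequently,
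$$\mathbb E[e^{\theta z_r}\mid\text{past}]\le e^{12\theta^2/N}\qquad(|\theta|\le N/2).$$

Initially $N\ge n/(2K)$, except with probability $\delta/2$. Stop when $N<n/(4K)$. By Chernoff bounds and the maximal inequality, except with a further probability $\delta/2$, the following hold up to that time: every $z_r^2\le1/(4B)$, and every partial sum of $z_r/(1+d_r)$ is at least $-1/4$. On this event,
$$\log(1+d_r+z_r)\ge\frac{d_r}2+\frac{z_r}{1+d_r}-z_r^2.$$
After any block $r$, it follows that
$$\log N\ge\log\frac n{2K}+\frac{c_1}2\sum_{j\le r}A_j-\frac12.$$
So the process is never stopped, and $N\le n$ proves the claim. ∎

Take $\delta=1/T$, and let $\mathcal G$ be the event in Lemma 12. Let $G_r(x)$ be the fraction of favourites with gap greater than $x$ after block $r$. By Lemma 11, $G_r(x)$ is a supermartingale.

If $A_r\le1/2$, at least half the favourites have gap below $1/h_r$. If also $x\ge2/h_r$, the conditional expectation of $G_r(x)$ is at most $(1-c_2)G_{r-1}(x)$. On $\mathcal G$, at most $2A^*$ blocks have $A_r>1/2$. Hence
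$$\mathbb E[G_r(x)\mathbf 1_{\mathcal G}]\le(1-c_2)^{\#\{j\le r\,:\,h_j\ge2/x\}-2A^*}.\tag{12}$$

Choose $C_0$ so that $(1-c_2)^{L-2A^*}\le1/4$. Suppose $h_r=2^u$, and exactly $j$ earlier blocks have the same parameter. For $0\le v<u$ and $x\ge2^{1-v}$, equation (12) gives $\mathbb E[G_{r-1}(x)\mathbf 1_{\mathcal G}]\le4^{v-u}(1-c_2)^j$. Summing over dyadic intervals yields
$$\int_{4/h_r}^\infty\mathbb E[G_{r-1}(x)\mathbf 1_{\mathcal G}]\,dx\le\frac{2(1-c_2)^j}{h_r}.$$
Also, $\int_0^{4/h_r}G_{r-1}(x)\,dx\le4A_r/h_r$. Together these bound the average gap of the favourites.

During block $r$, each favourite is played at most $2h_r^2$ times by its holder and $h_r^2$ times by its recipient. Therefore
$$R\le12HA^*+\frac6{c_2}\sum_{u:\,2^u\le H}2^u+T\delta=O(H\log K).\tag{13}$$
The hypotheses give $L\log_2H\le B/2$, so $B$ blocks cover the horizon. Finally, $H\le2\sqrt{T/B}$. ∎

## Appendix C. Beyond $K^2$ Agents - Proof of Theorem 3

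Put $\lambda=\log(nT)$, $\zeta=C_1K\sqrt{\lambda/n}$ and $\gamma=C_2\zeta\log K$, for large absolute constants $C_1,C_2$. The hypothesis on $n$ makes $\gamma$ smaller than any required absolute constant. Let $H\ge1$ be the least power of two with $H^2\ge T\gamma$. The protocol has three stages, and stops early if the horizon ends. All failure events below have total probability $O(1/T)$.

**Stage 1** - Run the algorithm of Section 3 with this $H$, until a sufficiently large multiple of $\lambda$ blocks have used parameter $H$. This takes $O(\lambda^2)$ rounds, so Lemma 12 applies. By (13), the regret is $O(H\log K)$. By (12) and a union bound, every favourite then has gap at most $2/H$.

**Stage 2** - An agent with favourite $a$ picks a uniform arm $k$, and plays $k$ and $a$ in pairs, at most $H^2$ times. Let $S$ be the running reward of $k$ minus that of $a$. If $S$ falls below $-10H$, the agent abstains and plays $a$ for the rest of the stage. Otherwise it votes for $k$ with probability $\psi(S/H)$ at the end.

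If $\tau$ is the number of pairs played, Wald's identity gives $(\mu_a-\mu_k)\mathbb E\tau\le10H+1$. The stage therefore has regret $O(H)$.

The probability of voting is nondecreasing in each reward from $k$, and hence in $\mu_k$. Suppose $|\mu_k-\mu_a|\le3/H$. By Kolmogorov's inequality, $S$ stays in $[-10H,10H]$ with probability at least $1/2$, even if one specified reward is set to zero. On that event, changing the specified reward to one raises the voting probability by at least $\psi'(11)/H$. In this range, the voting probability is thus at least $c_3$, and its derivative in $\mu_k$ is at least $c_3H$.

Call an arm *bad* if its gap exceeds $C_3\gamma/H$, for a large constant $C_3$. By Chernoff bounds, a best arm gets at least $c_3n/(2K)$ votes, and each bad arm gets at most $1-5\gamma$ times as many.

**Stage 3** - The following exchanges take place between two consecutive steps. In an *exchange*, each voter draws an independent Poisson$(4)$ variable and recommends its vote that many times, once per round. Except with negligible probability, $O(\lambda)$ rounds suffice.

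Suppose there are $V$ voters, with empirical vote distribution $x$. By Poisson splitting, the agents independently receive Poisson$(4V/n)$ many independent samples from $x$. Old votes are discarded, and new ones are formed in one of two ways.

- In a *copy*, an agent with at least one sample votes for a random one of them.
- In a *match*, an agent with at least two samples picks two at random, and votes for their common value if they agree.

By Chernoff bounds, a copy starting from $V=\Omega(n/K)$ voters leaves at least $\min\{2V,n/2\}$. A match starting from $V\ge n/2$ leaves at least $n/(2K)$.

Begin with $O(\log K)$ copies to reach $V\ge n/2$. Then repeat a *cycle* consisting of one match and $O(\log K)$ copies. There are always $\Omega(n/K)$ voters.

Given their number, the new votes in an exchange are independent with a common law $\pi$. For a copy $\pi=x$, and for a match $\pi_k=x_k^2/\|x\|_2^2$. Since $\max_k\pi_k\ge1/K$, Bernstein's inequality shows that every new frequency $x'_k$ is within $\zeta\max_j\pi_j$ of $\pi_k$.

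Let $z=\max_{k\text{ bad}}x_k/\max_kx_k$. A copy increases $z$ by at most $3\zeta$, and a match replaces it by at most $z^2+3\zeta$. Thus $z\le1-4\gamma$ after the initial copies, and each cycle replaces $z$ by at most $z^2+\gamma$. While $z\ge1/2$, the quantity $1-z$ grows by a factor of at least $5/4$ per cycle. After $O(\lambda)$ cycles $z\le1/2$, and it remains so at the start of every later cycle.

Now consider $Z=\sum_{k\text{ bad}}x_k/\max_kx_k\le K$. Squaring the frequencies multiplies $Z$ by at most $z\le1/2$. Outside the failure events, each resampling multiplies its expectation by at most $(1-\zeta)^{-1}$. A cycle therefore contracts this expectation by a factor of at most $3/4$. A single bad vote makes $Z\ge1/n$, so after $O(\lambda)$ further cycles no bad vote remains, except with probability $O(1/T)$.

Finally, all voters recommend their votes for $O(\lambda)$ rounds. Every agent receives one, and plays it until the horizon. The protocol uses $O(\lambda^3)$ rounds in total, and
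$$R=O\Big(H\log K+\frac{T\gamma}{H}\Big)=O\Big(\lambda^2\big(1+(K^2/n)^{1/4}\sqrt T\big)\Big).\qquad∎$$
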